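# A RAY TEST FOR STABILITY AND DUALITY IN CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

Abstract. — *Joly and Laurent obtain a multiplier for a convex minimization problem of finite value from two hypotheses: a section of the perturbation functional is quasi-continuous, and the origin cannot be properly separated from the feasible perturbations. We weaken the first hypothesis, in arbitrary locally convex spaces. We replace the second by a condition which is also necessary: the value does not fall at an infinite rate along any ray of perturbations. When the perturbations form a Fréchet space, it is enough that the domain of one lower semicontinuous section have a span of finite codimension. No interior point is needed.*

*The first part establishes this ray test and expresses the dual value as a limit along one ray. Both results are also proved for lower semicontinuous problems in Fréchet spaces, provided the tangent cone to the feasible perturbations lies in their span; this contains the Attouch–Brezis theorem. The condition on sections is optimal for Fréchet spaces of perturbations, if the space of variables is unrestricted. The condition on the tangent cone is optimal for the multiplier test in reflexive Banach spaces.*

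*The second part treats Fenchel duality, spline functions and constraints given by cones without interior.*

## INTRODUCTION

Our aim is to turn the main theorem of Joly and Laurent into a necessary and sufficient criterion, under a weaker regularity hypothesis. Let $h(u)=\inf_x\varphi(x,u)$ be the value of a convex problem under the perturbation $u$. Their theorem [9, (1.7.7)] asserts that $\partial h(0)\neq\varnothing$ when:

(a) some section $\varphi(x_0,\cdot)$ is quasi-continuous,

(b) $\{0\}$ and $\operatorname{dom}h$ are united,

(c) $h(0)$ is finite.

We replace (a) by a weaker property, called shift-boundedness, and we replace (b) by

(b′) the directional derivative $h'(0;u)$ is greater than $-\infty$ for every $u$.

In the presence of (c), conditions (a) and (b) together imply (b′), and (b′) is necessary for the conclusion. A change in (b) cannot be avoided. If (b) is kept and the space of variables is unrestricted, then (a), taken in the Mackey topology, cannot be weakened at all (Theorem (1.4.4)).

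The theory of quasi-continuity was developed by Moussaoui and Volle [13]; for its geometry in normed spaces see [3]. In Fréchet spaces, the standard general condition on domains is that $\mathbb R_+\operatorname{dom}h$ be a closed linear subspace. It comes from Robinson [15], Ursescu [18] and Attouch and Brezis [2], and is given in this generality in [19, §2.7]. Ernst and Théra [6] showed that in Banach spaces it is, in a suitable sense, necessary among conditions on domains. The results based on the quasi-relative interior [4, 5] add hypotheses on epigraphs. Theorem (1.3.1) below asks only that the closure of $\mathbb R_+\operatorname{dom}h$ lie in the span of $\operatorname{dom}h$, and then decides whether a multiplier exists.

Gale [7] and Rockafellar [16] characterized the existence of multipliers by a lower bound on $h'(0;\cdot)$ which is *uniform* near the origin. In finite dimension, (b′) suffices [17, Theorem 23.3], and the same argument works when $h$ is bounded above on a nonempty relatively open subset of the span of its domain. In general (b′) does not suffice; see [1] for the sublinear case. What we prove is therefore a uniform boundedness principle for value functions, with converses that determine its range.

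The summation device in the proofs is the one used by Klee [11] and Namioka [14] for positive functionals, and by Jameson [8] for convex series. For a monotone $h$ on a Banach lattice, our argument is only a short step from theirs. Multipliers in a space adapted to the problem appear in Léonard [12]. The example in (1.4.4) is modelled on Klee's ubiquitous convex sets [10]. We know of no earlier statement of the general criteria or of their converses.

The first part contains the criteria and the converses. The second part applies them to the three kinds of perturbations considered in [9].

## STABILITY ALONG RAYS

### 1.1. Definitions and notations

Let $X$ and $U$ be real Hausdorff locally convex spaces, and let $V$ be the dual of $U$. We write $\Gamma_0$ for the proper, convex, lower semicontinuous (l.s.c.) functionals, and $\chi_S$ for the indicator of a set $S$. Let $\varphi:X\times U\to\mathbb R\cup\{+\infty\}$ be proper and convex. Lower semicontinuity is assumed only where stated. Put $\varphi_x=\varphi(x,\cdot)$ and $h=\inf_x\varphi_x$. The primal and dual problems are

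$$(P)\quad \alpha=\inf_{x\in X}\varphi(x,0)=h(0),\qquad\qquad (Q)\quad \beta=\inf_{v\in V}h^*(v).$$

**We suppose throughout that $h(0)$ is finite.** Then

$$-\beta=h^{**}(0)=\liminf_{u\to0}h(u).$$

As in [9], (P) is *inf-stable* if $\alpha=-\beta$. It is *inf-dif-stable* if $\partial h(0)\ne\varnothing$, that is, if it is inf-stable and (Q) has a solution.

A convex functional is *quasi-continuous* if its domain spans a closed flat of finite codimension, has nonempty interior in that flat, and the restriction to the flat is continuous on this interior. Two convex sets are *united* if every closed hyperplane which separates them contains both.

We put

$$D=\operatorname{dom}h,\qquad C=\mathbb R_+D,\qquad Z=C-C=\operatorname{span}D,$$

$$h_+(u)=\lim_{t\downarrow0}h(tu),\qquad h_0(u)=\lim_{t\downarrow0}\frac{h(tu)-h(0)}t .$$

Both limits exist in $[-\infty,+\infty]$ by convexity, and both equal $+\infty$ outside $C$. Moreover $h(tu)\ge h(0)+t\,h_0(u)$ for $t>0$. Condition (b′) says that $h_0$ never takes the value $-\infty$.

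We quote two results.

(1.1.1) *$\partial h(0)$ is nonempty iff $h_0$ is bounded below on a neighborhood of $0$* ([16]; [9, (1.4.6)]).

(1.1.2) *A functional $p\in\Gamma_0(U)$ is quasi-continuous for the Mackey topology $\tau(U,V)$ iff all the sets $\{p^*\le r\}$ are locally compact for $\sigma(V,U)$* (Joly; see [9, (1.8.3)]).

(1.1.3) REMARK

If $C$ is a linear subspace, then (b′) holds, since $h_0(u)\ge-h_0(-u)>-\infty$ for $u\in C$.

### 1.2. Conditions on one section

(1.2.1) *Definition*

Let $p$ be a convex functional on $U$, and let $S\subset U$ contain $0$. We call $p$ *shift-bounded along $S$* if there are neighborhoods $O_1,O_2,\dots$ of $0$ in $U$ with the following property: whenever $u_n\in O_n\cap S$ for all $n$, there is $c\in U$ such that

$$\sup_n p(c-u_n)<+\infty .$$

We call $p$ *shift-bounded* if it is shift-bounded along some closed subspace of finite codimension.

The point $c$ may depend on the sequence. This is what allows us to dispense with interior points. Four propositions prepare the main theorem (1.2.6).

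(1.2.2) **Proposition**

Suppose that $h$ is shift-bounded along $C$. Then:

**(R1)** $-\beta=\min_{u\in U}h_+(u)$. In particular, (P) is inf-stable iff $h_+(u)\ge h(0)$ for all $u$.

**(R2)** (P) is inf-dif-stable iff $h_0(u)>-\infty$ for all $u$.

**(R3)** Let $\omega$ be a nondecreasing real function on $(0,1]$ with $\omega(t)\ge t$. If for each $u$ there is $M$ such that

$$h(tu)\ge h(0)-M\omega(t)\qquad(0<t\le1),$$

then a single $M$ serves for all $u$ in some neighborhood of $0$.

*Proof:*

We may assume $h(0)=0$. Let $(O_n)$ be as in (1.2.1). For $t>0$, convexity gives

$$h\Big(\frac{t}{1+t}\,c\Big)\le\frac{h(tu)+t\,h(c-u)}{1+t}.\tag{$*$}$$

(R1). Clearly $h_+\ge-\beta$. Choose real numbers $\lambda_n>-\beta$ tending to $-\beta$. Then choose $u_n\in O_n$ with $h(u_n/n)<\lambda_n$. These points lie in $C$, so there are $c$ and a real $r$ with $h(c-u_n)\le r$ for all $n$. Taking $t=1/n$ in $(*)$, we get

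$$h\Big(\frac c{n+1}\Big)\le\frac{n\lambda_n+r}{n+1}.$$

Hence $h_+(c)\le-\beta$.

(R3). Suppose that no neighborhood admits a single constant. Then there are $u_n\in O_n$ and $t_n\in(0,1]$ with $h(t_nu_n)<-n\,\omega(t_n)$. Again $u_n\in C$, and we obtain $c$ and $r\ge0$ as above. Put $\tau_n=t_n/(1+t_n)$. For $n>r$, $(*)$ gives

$$h(\tau_nc)\le\frac{-n\,\omega(t_n)+rt_n}{1+t_n}\le-\frac{n-r}{2}\,\omega(\tau_n).$$

Thus the hypothesis of (R3) fails for $u=c$.

(R2). If $v\in\partial h(0)$, then $h_0(u)\ge\langle u,v\rangle$. Conversely, (b′) gives the hypothesis of (R3) with $\omega(t)=t$. So $h_0$ is bounded below near $0$, and (1.1.1) applies.

(1.2.3) **Proposition**

Let $E$ and $U$ be Fréchet spaces, let $T:E\to U$ be continuous and linear, and let $G\subset E$ be closed and convex with $0\in G$. Take a base $(W_n)_{n\ge0}$ of closed convex symmetric neighborhoods of $0$ in $E$ such that $2W_{n+1}\subset W_n$. Put

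$$G_n=(2^{-n}G)\cap W_n,\qquad A_n=T(G_n)-T(G_n).$$

(i) The sets $A_n$ form a base at $0$ for a Fréchet topology on $\operatorname{span}T(G)$. It is the only Fréchet topology on this subspace which is finer than the topology induced by $U$.

(ii) If $u_n\in A_n$ for $n\ge1$, there is $c$ such that $c-u_n\in T(G)$ for all $n\ge1$.

*Proof:*

Each $G_n$ is closed and convex, contains $0$, and satisfies $G_{n+1}+G_{n+1}\subset G_n\subset W_n$. Hence, whenever $g_n\in G_n$, the series $\sum g_n$ converges and $\sum_{n>k}g_n\in G_k$.

(i) Every point of $G$ has a positive multiple in $G_n$. So the convex symmetric set $A_n$ absorbs $\operatorname{span}T(G)$. We also have $2A_{n+1}\subset A_n$ and $A_{n+1}\subset T(W_n)$. The $A_n$ therefore define a metrizable locally convex topology, finer than that of $U$.

If $a_n\in A_n$, the series $\sum a_n$ converges in $U$ and $\sum_{n>k}a_n\in A_k$. It therefore converges in the new topology, which proves completeness. Uniqueness follows from the closed graph theorem.

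(ii) Write $u_n=Tg_n-Tg_n'$ with $g_n,g_n'\in G_n$, and put $c=T\sum_{k\ge1}g_k$. Then $c-u_n$ is the image of the same series with $g_n$ replaced by $g_n'$. The sum of that series lies in $G_0\subset G$.

(1.2.4) **Proposition**

(i) A quasi-continuous proper convex functional is shift-bounded.

(ii) If $p$ is shift-bounded along a subspace $L$, then $L\subset\operatorname{span}\operatorname{dom}p$.

(iii) Let $U$ be a Fréchet space and $p\in\Gamma_0(U)$. Then $p$ is shift-bounded iff $\operatorname{span}\operatorname{dom}p$ has finite codimension.

*Proof:*

(i) Take for $L$ the direction of the flat spanned by $\operatorname{dom}p$, and for $c$ a point of relative continuity. All the $O_n$ can be taken equal.

(ii) Let $w\in L$. Take $u_1=\varepsilon w\in O_1$ with $\varepsilon>0$, and $u_n=0$ for $n>1$. Then both $c$ and $c-\varepsilon w$ lie in $\operatorname{dom}p$.

(iii) Necessity follows from (ii). For sufficiency, fix $\bar u\in\operatorname{dom}p$ and put

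$$G=\{w: p(\bar u+w)\le p(\bar u)+1\}.$$

By convexity, $G$ spans $L=\operatorname{span}(\operatorname{dom}p-\bar u)$, which has finite codimension. Give $L$ the Fréchet topology of (1.2.3), with $T$ the identity, and let $F$ be a complement of $L$.

Addition is a continuous bijection from $L\times F$ onto $U$, hence an isomorphism. So $L$ is closed, and each $A_n$ contains a set $O_n\cap L$, where $O_n$ is a neighborhood of $0$ in $U$. If $u_n\in O_n\cap L$, (1.2.3)(ii) gives $c$ with $p(\bar u+c-u_n)\le p(\bar u)+1$ for all $n$.

For example, the indicator of the positive cone of any Banach lattice is shift-bounded. In $\ell^2$ or $L^2(0,1)$ it is not quasi-continuous.

(1.2.5) **Proposition**

If $h\le p$ and $p$ is shift-bounded, then $h$ is shift-bounded along $Z$.

*Proof:*

Let $L$ and $(O_n)$ be associated with $p$. By (1.2.4)(ii), $L\subset Z$. Choose $f_1,\dots,f_m\in D$ forming a basis of a complement $F$ of $L$ in $Z$. The simplex $S=\operatorname{co}\{0,f_1,\dots,f_m\}$ has an interior point $f_0$ relative to $F$, and $h$ is bounded above on $S$.

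Since $L$ is closed and $F$ is finite-dimensional, the projections $\pi_L,\pi_F$ of $Z=L\oplus F$ are continuous. Choose neighborhoods $O_n'$ of $0$ such that, for $u\in O_n'\cap Z$,

$$2\pi_Lu\in O_n\quad\text{and}\quad f_0-2\pi_Fu\in S .$$

Given $u_n\in O_n'\cap Z$, choose $c$ with $\sup_np(c-2\pi_Lu_n)<\infty$. Then

$$h\Big(\frac{c+f_0}2-u_n\Big)\le\frac12\,p(c-2\pi_Lu_n)+\frac12\sup_Sh ,$$

and the right side is bounded above.

(1.2.6) **Theorem**

Let $X$ and $U$ be arbitrary Hausdorff locally convex spaces. Suppose that $h(0)$ is finite and that

(a′) some section $\varphi_{x_0}$ is shift-bounded.

Then (P) is inf-dif-stable if and only if (b′) holds. Statements (R1) and (R3) hold as well.

If $U$ is a Fréchet space, (a′) is satisfied as soon as some section is proper and l.s.c. and the span of its domain has finite codimension.

*Proof:*

We have $h\le\varphi_{x_0}$. Apply (1.2.5) and (1.2.2). The last assertion is (1.2.4)(iii).

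(1.2.7) REMARK

This contains [9, (1.7.7)]. Condition (a) implies (a′) by (1.2.4)(i). Conditions (a) and (b) place $0$ in the relative interior of $D$, by [9, (1.7.4), (1.7.6)], so that (b′) holds by (1.1.3).

### 1.3. Closed problems in Fréchet spaces

In this paragraph $U$ is a Fréchet space. We call a problem *closed* if $X$ is a Fréchet space and $\varphi\in\Gamma_0(X\times U)$. For such problems all the sections can be used together, and no restriction on the codimension is needed.

After a translation in $X$, we may suppose that $\varphi(0,0)$ is finite. Put

$$r=\varphi(0,0)+1,\qquad G=\{\varphi\le r\},\qquad T(x,u)=u .$$

Every point of $\operatorname{dom}\varphi$ has a positive multiple in $G$. Hence $C=\mathbb R_+T(G)$ and $Z=\operatorname{span}T(G)$. By (1.2.3), $Z$ carries a Fréchet topology with base $(A_n)$. We call it the *intrinsic topology*, and we write $Z'$ for the corresponding dual. By uniqueness, it depends only on the subspace $Z$ of $U$.

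(1.3.1) **Theorem**

Consider a closed problem with $h(0)$ finite, and suppose that

$$\overline{\mathbb R_+\operatorname{dom}h}\ \subset\ \operatorname{span}\operatorname{dom}h .\tag{T}$$

Then (P) is inf-dif-stable if and only if (b′) holds. Statements (R1) and (R3) hold as well.

*Proof:*

Apply (1.2.3) a second time, to the closed cone $\overline C\subset U$ and the identity map. The space $Z_1=\overline C-\overline C$ receives a Fréchet topology, with a base of sets $(\overline C\cap O)-(\overline C\cap O)$, where $O$ is a neighborhood of $0$ in $U$.

By (T), $Z_1\subset Z$. Both topologies are finer than that of $U$, so the inclusion has a closed graph and is continuous. Consequently each $A_n$ contains a set $C\cap O_n$.

If $u_n\in C\cap O_n$, then (1.2.3)(ii) gives $c$ with $c-u_n\in T(G)$. Hence $h(c-u_n)\le r$ for all $n$. Thus $h$ is shift-bounded along $C$, and (1.2.2) applies.

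Condition (T) holds if $Z$ is closed, and also if $C$ is closed. The Attouch–Brezis theorem is the case where $C$ is a closed subspace; there (b′) is automatic by (1.1.3).

Without (T), the ray test still has an exact meaning.

(1.3.2) **Corollary**

For every closed problem with $h(0)$ finite,

$$\min_{u\in U}h_+(u)=\sup_{\ell\in Z'}\ \inf_{D}\,(h-\ell).$$

Moreover, (b′) holds iff there is $\ell\in Z'$ with $h\ge h(0)+\ell$ on $D$.

*Proof:*

The restriction of $\varphi$ to $X\times Z$ defines a closed problem for the intrinsic topology. Its feasible perturbations span the whole space $Z$, so it satisfies (T). Apply (1.3.1), and recall that $h_+=h_0=+\infty$ outside $Z$.

(1.3.3) **Theorem**

Let $D$ be the set of feasible perturbations of some closed problem. Consider all closed problems with $\operatorname{dom}h=D$ and $h(0)$ finite, the Fréchet space of variables being allowed to vary.

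(i) (R1) holds for all of them iff the restriction to $D$ of every $\ell\in Z'$ is continuous at $0$ for the topology of $U$.

(ii) (R2) holds for all of them iff the restriction to $C$ of every $\ell\in Z'$ is continuous at $0$ for the topology of $U$.

*Proof:*

*Sufficiency.* In case (i), let $\ell\in Z'$. The inequality $h\ge\ell+\inf_D(h-\ell)$ on $D$ gives $-\beta\ge\inf_D(h-\ell)$. By (1.3.2), $-\beta\ge\min h_+$. The reverse inequality always holds.

In case (ii), assume (b′) and take $\ell$ from (1.3.2). Then $h_0\ge\ell\ge-1$ on $C\cap O$ for some neighborhood $O$ of $0$. Since $h_0=+\infty$ outside $C$, (1.1.1) applies.

*Necessity.* Let $\varphi$ be a closed problem with feasible set $D$, and let $\ell\in Z'$. On $(X\times\mathbb R\times Z)\times U$ define

$$\tilde\varphi(x,\lambda,z;u)=\begin{cases}\ell(z)&\text{if }\varphi(x,u)\le\lambda\text{ and }z=u,\\+\infty&\text{otherwise.}\end{cases}$$

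This is a closed problem, with value function $h=\ell+\chi_D$. On $C$ we have $h_+=0$ and $h_0=\ell$.

If (R1) holds, then $\liminf\ell(u)=0$ as $u\to0$ in $D$. If (R2) holds, then $\ell$ has a minorant $v\in V$ on $D$, hence on $C$. Applying these facts to both $\ell$ and $-\ell$ gives the stated continuity.

### 1.4. Necessity of the hypotheses

(1.4.1) **Proposition**

Let $p\in\Gamma_0(U)$. Suppose that $p-\ell$ is bounded below for some discontinuous linear functional $\ell$. Then there are a space $X$ and $\varphi\in\Gamma_0(X\times U)$ such that $\varphi_0=p$, the function $h$ is finite and affine on $U$, and $\beta=+\infty$.

*Proof:*

Let $X$ be the space $U$ with its finest locally convex topology, and put $\varphi(x,u)=p(u-x)+\ell(x)$. Then $h=\ell+\inf(p-\ell)$. Since $\ell\notin V$, we have $h^*\equiv+\infty$.

(1.4.2) **Theorem**

Let $U$ be a Fréchet space and $p\in\Gamma_0(U)$. The following statements are equivalent:

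(i) $\operatorname{span}\operatorname{dom}p$ has finite codimension;

(ii) (R1) holds for every $X$ and every $\varphi\in\Gamma_0(X\times U)$ which has $p$ as a section and has $h(0)$ finite;

(iii) (R2) holds for all these problems.

*Proof:*

By (1.2.6), (i) implies (ii) and (iii). If (i) fails, choose vectors $e_n$ which are linearly independent modulo $\operatorname{span}\operatorname{dom}p$, and scale them so that $e_n\to0$. Take a linear functional $\ell$ vanishing on $\operatorname{dom}p$, with $\ell(e_n)=1$ for all $n$.

For $v_0\in\operatorname{dom}p^*$, the functional $\ell+v_0$ is discontinuous and $p-\ell-v_0$ is bounded below. The problem given by (1.4.1) violates both (R1) and (R2).

(1.4.3) **Theorem**

Let $X$ and $U$ be reflexive Banach spaces. Let $\varphi\in\Gamma_0(X\times U)$ have $0\in D$, and suppose that (T) fails. Then there is $\tilde\varphi\in\Gamma_0(X\times U)$, with the same domain as $\varphi$, whose value function is finite at $0$ and satisfies (b′), but has no subgradient at $0$.

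*Proof:*

Use the notation of §1.3, with $W_0$ the unit ball of $X\times U$. The sets $G_0$ and $A_0$ are weakly compact. Let $|\cdot|$ be the gauge of $A_0$, which is a norm on $Z$, and let $B$ be the unit ball of $U$.

If $C\cap B\subset MA_0$ for some $M$, then $\overline C\subset Z$, because $A_0$ is closed. Hence $C\cap B$ is unbounded for $|\cdot|$.

Let $N$ be the norm closure of $V|_Z$ in the dual of $(Z,|\cdot|)$. By the bipolar theorem, each $z\in Z$ acts on $N$ with norm $|z|$. The Banach–Steinhaus theorem therefore gives $\ell\in N$ which is unbounded on $C\cap B$. Multiplying by a scalar, we may suppose that $\ell$ is unbounded below on $C\cap B$ and that $|\ell|\le\frac12$ on $A_0$.

Let $j$ be the gauge of $G_0$. It is l.s.c., and it is finite on $\operatorname{dom}\varphi$. Put

$$\tilde\varphi(x,u)=\ell(u)+\big(j(x,u)-1\big)^++\big(\varphi(x,u)-r\big)^+$$

on $\mathbb R_+G_0$, and $\tilde\varphi=+\infty$ elsewhere. This functional is convex and has the same domain as $\varphi$.

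Since $|\ell(u)|\le j(x,u)/2$, we have $\tilde\varphi\ge j/2-1$. So each level set of $\tilde\varphi$ lies in one of the closed sets $RG_0$, with $R>0$. On such a set, $\ell$ is a uniform limit of elements of $V$, hence continuous. Thus $\tilde\varphi$ is l.s.c.

The new value function $\tilde h$ satisfies $\tilde h\ge\ell$ on $D$, with equality on $T(G_0)$. Hence $\tilde h(0)=0$ and $\tilde h_0=\ell$ on $C$, so (b′) holds. A subgradient at $0$ would bound $\ell$ from below on $C\cap B$, which is impossible.

We now return to condition (b), in an arbitrary dual pair. With [9, (1.7.7), (1.7.8)], the next theorem makes Mackey quasi-continuity the exact condition on a section when (b) is retained.

(1.4.4) **Theorem**

Let $p\in\Gamma_0(U)$ be finite at $0$, and suppose that $p$ is not quasi-continuous for $\tau(U,V)$. Then there are a space $X$ and $\varphi\in\Gamma_0(X\times U)$ such that $\varphi_0=p$, conditions (b) and (c) hold, and $\beta=+\infty$.

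*Proof:*

By (1.4.1), we may assume that every linear $\ell$ with $p-\ell$ bounded below belongs to $V$. Put $K=\mathbb R_+\operatorname{dom}p$. Let $\kappa$ be the least cardinal of a set $S$ such that $K+\operatorname{span}S=U$.

*The cardinal $\kappa$ is infinite.* Suppose that $S$ is finite. For real $r$ and $R$, consider the linear functionals $\ell$ with $\ell\le p+r$ on $U$ and $|\ell|\le R$ on $S$. They form a pointwise closed set. This set is pointwise bounded, because $K+\operatorname{span}S=U$, and so it is compact.

By our assumption the set lies in $V$. It therefore equals $\{v: p^*(v)\le r,\ |v|\le R\text{ on }S\}$. It follows that $\{p^*\le r\}$ is locally compact for every $r$, contrary to (1.1.2).

*Construction.* Write $S=\{e_\xi:\xi<\kappa\}$. Choose recursively $z_\xi\in U$ such that

$$-z_\xi\notin K+\operatorname{span}S_\xi,\qquad S_\xi=\{e_\eta:\eta\le\xi\}\cup\{z_\eta:\eta<\xi\}.$$

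This is possible because $S_\xi$ has fewer than $\kappa$ elements.

For $i=(\xi,\varepsilon,n)$, with $\xi<\kappa$, $\varepsilon=\pm1$ and $n\ge1$ an integer, put $w_i=\varepsilon e_\xi+z_\xi/n$. Let $X$ be the space of finitely supported real families $(x_i)$, with its finest locally convex topology. Define

$$\varphi(x,u)=p\Big(u-\sum_i x_iw_i\Big)-\sum_i x_i\quad\text{if all }x_i\ge0,$$

and $\varphi=+\infty$ otherwise. Then $\varphi\in\Gamma_0(X\times U)$ and $\varphi_0=p$.

*Condition (c).* Suppose that $x\neq0$ and $\varphi(x,0)<\infty$. Let $\xi$ be the largest ordinal occurring in the support of $x$. Then $-\sum x_iw_i$ belongs to $K$ and has the form $-\lambda z_\xi+s$, with $\lambda>0$ and $s\in\operatorname{span}S_\xi$. This contradicts the choice of $z_\xi$. Hence $h(0)=p(0)$.

*Condition (b).* The set $D$ contains $\operatorname{dom}p$ and every $w_i$. Suppose that $v\in V$ is nonpositive on $D$. Letting $n\to\infty$ shows that $v$ vanishes on $S$. Then $v\le0$ on $K+\operatorname{span}S=U$, so $v=0$. Thus no closed hyperplane separates $\{0\}$ and $D$.

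*The dual problem.* We have $h(tw_i)\le p(0)-t$ for $t>0$. So $h^*(v)<\infty$ implies $\langle w_i,v\rangle\le-1$ for all $i$. Adding the inequalities for $\varepsilon=1$ and $\varepsilon=-1$ gives $\langle z_\xi,v\rangle\le-n$ for every $n$, which is absurd. Hence $\beta=+\infty$.

## APPLICATIONS

### 2.1. Horizontal perturbations

Let $a$ and $b$ be proper convex functionals on a Fréchet space $U$, and take $\varphi(x,u)=a(x)+b(x-u)$. Then $D=\operatorname{dom}a-\operatorname{dom}b$ and $h^*(v)=a^*(v)+b^*(-v)$. Theorems (1.2.6) and (1.3.1) give the following extension of [9, (2.1.6)] in Fréchet spaces, and of [2].

(2.1.1) **Proposition**

Suppose that $\alpha=\inf(a+b)$ is finite and that one of the following holds:

(i) $b$ is l.s.c. and $\operatorname{span}\operatorname{dom}b$ has finite codimension;

(ii) $a$ and $b$ are l.s.c. and $\overline{\mathbb R_+D}\subset\operatorname{span}D$.

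Then $\alpha=\max_v\big(-a^*(v)-b^*(-v)\big)$ iff for each $u$ there is $M$ such that

$$a(x)+b(x-tu)\ge\alpha-Mt\qquad\text{for all }x\in U,\ t>0 .$$

**Spline functions**

Let $T:H\to H_1$ be a bounded operator between Hilbert spaces, and let $S\subset H$ be nonempty, closed and convex. Denote by $B(S)$ the cone of all $y\in H$ such that $\langle\cdot,y\rangle$ is bounded above on $S$. A spline is a minimizer of $\|Tx\|$ over $S$.

(2.1.2) **Proposition**

Suppose that $T^*(H_1)+B(S)-B(S)$ is closed. Then a spline exists iff, for each $y\in H$, there is a minimizing sequence $(x_n)$ along which $\langle x_n,y\rangle$ is bounded below.

*Proof:*

Necessity is clear. Put $f=\|T\cdot\|+\chi_S$ and $k=f^*$, so that the splines form the set $\partial k(0)$. Since $\|T\cdot\|$ is continuous, $\operatorname{dom}k$ is the sum of $B(S)$ and the image under $T^*$ of the unit ball. Its span is closed by hypothesis.

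If $\langle x_n,y\rangle\ge-M$ along a minimizing sequence, then $k(ty)\ge k(0)-Mt$ for $t>0$. Apply (1.3.1) to $k$, with $\{0\}$ as the space of variables.

The hypothesis holds when $T$ is onto with finite-dimensional kernel, which is the setting of [9, (2.1.9)]. It also holds for *every* $T$ when $H=L^2(\mu)$ and the elements of $S$ have a common minorant in $H$. In that case $B(S)$ contains the negative cone.

### 2.2. Vertical perturbations

Let a Fréchet space $U$ be preordered by a closed convex cone $K$ with $K-K=U$. Let $X_0$ be a convex subset of a vector space. Let $f:X_0\to\mathbb R$ and $g:X_0\to U$ be convex, with no continuity assumption. Put

$$h(u)=\inf\{f(x):x\in X_0,\ g(x)\le u\}.$$

(2.2.1) **Proposition**

Suppose that $\alpha=h(0)$ is finite.

(i) There is $v\in V$, nonnegative on $K$, with $f+\langle g,v\rangle\ge\alpha$ on $X_0$ iff for each $e\in K$ there is $M$ such that $h(te)\ge\alpha-Mt$ for all $t>0$.

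(ii) We have

$$\sup_{v\ge0}\ \inf_{X_0}\big(f+\langle g,v\rangle\big)=\min_{e\in K}\ \lim_{t\downarrow0}h(te).$$

*Proof:*

For $x_0\in X_0$, the section is $f(x_0)+\chi_{g(x_0)+K}$. It is l.s.c. and its domain spans $U$, so (1.2.6) applies. Every $u\in U$ is majorized by some $e\in K$, and then $h(tu)\ge h(te)$. It is therefore enough to use directions in $K$.

Finally, $-h^*(-v)$ equals $\inf_{X_0}(f+\langle g,v\rangle)$ if $v\ge0$ on $K$, and equals $-\infty$ otherwise.

(2.2.2) EXAMPLE

Take $U=\ell^2$ with its usual order, and let $w$ be a bounded nonnegative sequence. Minimize $-\sum w_nx_n$ subject to $|x_n|\le2^{-n}$ and $x\le u$. Then

$$D=\{u:u_n\ge-2^{-n}\text{ for all }n\},$$

whatever $w$ may be. This set is united with $\{0\}$. It has empty interior and spans $\ell^2$, and $C$ is not a subspace. So neither [9] nor [2] applies.

For $e\ge0$ we have $h(te)=-\sum w_n\min(2^{-n},te_n)$, and hence $h_0(e)=-\sum w_ne_n$. By (2.2.1), a multiplier exists iff this sum is finite for every $e\in\ell^2_+$, that is, iff $w\in\ell^2$. Both outcomes occur with the same domain, so no condition on domains alone can decide between them.

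### 2.3. Mixed perturbations

Let $U=U_1\times U_2$. Here $U_1$ is any Hausdorff locally convex space, and $U_2$ is a Fréchet space preordered by a closed convex cone $K$ such that $K-K$ has finite codimension. Let $p_1$ be proper, convex and quasi-continuous on $U_1$, and let $A$ be a linear map into $U_1$. With $f:X_0\to\mathbb R$ and $g:X_0\to U_2$ convex, put

$$h(u_1,u_2)=\inf\{f(x)+p_1(Ax+u_1):x\in X_0,\ g(x)\le u_2\}.$$

(2.3.1) **Proposition**

If $h(0)$ is finite, then (R1), (R2) and (R3) hold.

*Proof:*

For $x_0\in X_0$, the section is

$$f(x_0)+p_1(Ax_0+u_1)+\chi_K\big(u_2-g(x_0)\big).$$

The last two terms are shift-bounded on $U_1$ and $U_2$ respectively, by (1.2.4). Taking products of their subspaces and of their neighborhoods shows that the section is shift-bounded on $U$. Apply (1.2.6).

Here $U$ need not be metrizable or complete, and no section need be quasi-continuous.
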